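\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\osc}{osc}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Mixing time, algebraic connectivity and synchronization of Kuramoto networks from a half circle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A basic question about coupled oscillators is how much disparity in natural frequencies a given network can overcome. We study it for the Kuramoto model with $N$ oscillators, nonnegative coupling gains and initial phases in an arc of length $\gamma<\pi$. Let $D$ be the spread of the natural frequencies and let $\tau$ be an explicit mixing time of the linear consensus dynamics on the network. We show that on every connected graph, and on every rooted digraph, the condition $\tau D<\sin\gamma$ gives exponential convergence to a semistable phase-locked state inside a quarter circle. For symmetric gains we prove two optimality results. First, on each connected graph, if $\tau D>60$ then there are frequencies of spread $D$ for which no solution settles in a quarter circle. Second, let $\lambda_2$ be the algebraic connectivity and fix $\gamma\in(0,\pi)$. The least constant $C$ for which $\lambda_2>CD$ forces frequency synchronization from every initial state in such an arc, on all connected weighted graphs with $N$ vertices, is asymptotic to $\log N/(4(\pi-\gamma))$ as $N\to\infty$.
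\end{abstract}

\section{Introduction}
Many networked systems work only if their units settle on a common rhythm. The Kuramoto model is the standard setting for studying this, with applications ranging from biological clocks \cite{Strogatz} to power grids \cite{DB12}. A useful synchronization criterion has to say how large the coupling gains must be, and which initial phases are then allowed. For large networks, it also matters how these two requirements depend on the number $N$ of oscillators.

The question is well understood for all-to-all coupling of gain $K$, when the initial phases lie in a half circle. Let $D$ be the difference between the largest and the smallest natural frequency. In \cite{DB11}, the authors show that if $K>D$, then every arc shorter than $\pi-\arcsin(D/K)$ lies in the region of attraction, and that the condition $K>D$ cannot be weakened if only $D$ is known. Their argument bounds the derivative of the length of the arc. It extends to complete graphs with non-uniform gains \cite{DB12} and to graphs of diameter two \cite{GMT15}. It stops there, because the two extreme oscillators may have no common neighbour.

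For other topologies, the known estimates lose much more. Following the early analysis in \cite{JMB}, the authors of \cite{DB12,DBcdc,HLX,GMT14} use quadratic Lyapunov functions, which confine the initial phases to a Euclidean ball. For instance, \cite[Theorem 4.6]{DBcdc} needs an algebraic connectivity $\lambda_2>D\sqrt{N/2}$ at the least, and an initial arc shorter than $\pi\sqrt{2/N}$. In \cite{ZZ}, the authors reach every arc shorter than $\pi$ on every rooted digraph, with a sufficient gain that grows faster than exponentially in $N$. The tests in \cite{DCB,JB} concern the existence and local stability of a locked state. Results for initial phases beyond a half circle are available for all-to-all coupling \cite{HR}, and for identical oscillators on expanders and dense graphs \cite{ABKSST,LZ}.

Our starting point is the paper \cite{KMH} of Krishnan, Mahindrakar and Hiremath. Locked states are not isolated, since all phases can be rotated together, and the authors therefore formulate synchronization in terms of semistability. They give a condition on non-uniform symmetric gains under which phases starting in a compact subset of a half circle are attracted to a quarter circle and synchronize. That condition requires nearly equal gains, and for $N\ge5$ it requires a complete graph (Remark \ref{rem:source}).

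We replace it by a condition that applies to every connected topology, and we determine how far such conditions can be improved. Let $\tau$ be the mixing time of the network, defined in \eqref{tau}, and let the initial phases lie in an arc of length $\gamma\in(0,\pi)$. The contributions are the following.
\begin{enumerate}
\item On every rooted digraph with nonnegative gains, $\tau D<\sin\gamma$ implies exponential convergence to a semistable locked state in a quarter circle (Theorem \ref{main}). The size of the network enters only through $\tau$. This contains the attraction and synchronization result of \cite{KMH}, and it gives the sharp threshold and region of \cite{DB11} on the complete graph.
\item On \emph{each} connected graph with symmetric gains, the largest spread for which all frequency vectors lock inside a quarter circle lies between $1/\tau$ and $60/\tau$ (Theorem \ref{converse}).
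\item For symmetric gains and fixed $\gamma$, the best condition of the form $\lambda_2>CD$ that guarantees frequency synchronization on all weighted graphs with $N$ vertices has $C\sim\log N/(4(\pi-\gamma))$ (Theorem \ref{spectral}). Thus the factor $\sqrt N$ above is replaced by $\log N$, the initial arc need not shrink with $N$, and the leading constant is exact.
\end{enumerate}
These conditions use the frequencies only through $D$. Tests that use the position of each frequency in the graph, such as the pairwise ones in \cite{GMT15} and \cite[Lemma IV.2]{KMH}, can be better for a particular frequency vector.

The main tool is the observation that, within a half circle, the tangents of the half phases form a subsolution of the \emph{linear} consensus equation. It allows the arc argument of \cite{DB11} to be run over a finite time, long enough for distant oscillators to influence one another.

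The paper is organized as follows. Subsection \ref{background} collects the background on mixing times and semistability. Section \ref{model} introduces the model, and Section \ref{two} illustrates the method on two oscillators. Section \ref{Nosc} proves the mixing-time condition and its converse, and Section \ref{lambda} finds the threshold for the algebraic connectivity. Examples are given in Section \ref{examples} and conclusions in Section \ref{con}.

\subsection{Notations and preliminaries}
Throughout, $N\ge2$ and logarithms are natural. For $x,y\in\R^N$ we write
\[
\osc x=\max_ix_i-\min_ix_i,\qquad \langle x,y\rangle=\frac1N\sum_ix_iy_i,\qquad \|x\|^2=\langle x,x\rangle,\qquad \bar x=\langle\one,x\rangle,
\]
where $\one$ is the vector of ones. Inequalities between vectors or matrices are entrywise.

A network is a matrix $A=(a_{ij})$ with $a_{ij}\ge0$ and $a_{ii}=0$. Its Laplacian is given by $(Lx)_i=\sum_ja_{ij}(x_i-x_j)$. The network is \emph{rooted} if some vertex, called a root, can be reached from every vertex by steps $i\to j$ with $a_{ij}>0$. All networks below are rooted. A \emph{symmetric} network, one with $a_{ij}=a_{ji}$, is rooted exactly when it is connected. In that case the second smallest eigenvalue $\lambda_2$ of $L$ is positive, and
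\begin{equation}\label{poincare}
\frac1N\sum_{i<j}a_{ij}(x_i-x_j)^2\ge\lambda_2\big(\|x\|^2-\bar x^2\big).
\end{equation}

\subsection{Background on mixing times and semistability}\label{background}
The stochastic matrix $P_t=e^{-tL}$ is the transition matrix of the Markov chain that jumps from $i$ to $j$ at rate $a_{ij}$. Its Dobrushin overlap is
\[
\eta(t)=\min_{i,j}\sum_k\min\{P_t(i,k),P_t(j,k)\}.
\]
It is standard \cite{LP} that $1-\eta(t)$ is the largest total variation distance between two rows of $P_t$, that it equals $\max\{\osc P_tf:f\in[0,1]^N\}$, and that it is submultiplicative in $t$. The column of a root is positive, so $\eta(t)>0$ for $t>0$.

\begin{definition}
The mixing time of the network is
\begin{equation}\label{tau}
\tau=\inf_{t>0}\;t\left(\frac1{\eta(t)}+\frac12\right).
\end{equation}
\end{definition}

The next lemma relates $\tau$ to the customary $t_{\rm mix}=\min\{t:\eta(t)\ge1/2\}$ and to two quantities that are easy to compute.

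\begin{lemma}\label{taubounds}
\begin{enumerate}
\item[(i)] $t_{\rm mix}\le\tau\le\frac52t_{\rm mix}$.
\item[(ii)] $1/\tau\ge\mu$, where $\mu=\min_{i\ne j}\big(a_{ij}+a_{ji}+\sum_{k\ne i,j}\min\{a_{ik},a_{jk}\}\big)$.
\item[(iii)] For symmetric networks, $\lambda_2\tau\le\frac54\log(2N)$. Moreover $\lambda_2\tau\le(\frac34+o(1))\log N$ uniformly as $N\to\infty$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(i) Taking $t=t_{\rm mix}$ in \eqref{tau} gives the upper bound. If $\eta(t)\ge1/2$, then $t_{\rm mix}\le t$. Otherwise, submultiplicativity gives $t_{\rm mix}\le t\lceil(\log2)/\eta(t)\rceil\le t(1/\eta(t)+1/2)$.

(ii) Since $P_t=I-tL+O(t^2)$, we have $\eta(t)=\mu t+O(t^2)$. Let $t\to0$.

(iii) Two rows of $P_t$ are at Euclidean distance at most $\sqrt2e^{-\lambda_2t}$, so $1-\eta(t)\le\sqrt{N/2}\,e^{-\lambda_2t}$. Take $\lambda_2t=\frac12\log(2N)$ for the first bound and $\lambda_2t=\frac12\log N+\log\log N$ for the second.
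\end{IEEEproof}

We also need a well-known fact on consensus \cite{Moreau}, whose short proof we include.

\begin{lemma}\label{consensus}
Let $c>0$, and let $b_{ij}(t)\in[ca_{ij},a_{ij}]$ be continuous. Along any solution of $\dot v_i=\sum_jb_{ij}(t)(v_j-v_i)$, the maximum of $v$ does not increase, the minimum does not decrease, and $v$ converges exponentially to a multiple of $\one$.
\end{lemma}
\begin{IEEEproof}
The transition matrices are stochastic, which gives the monotonicity. Let $d=\max_i\sum_ja_{ij}$. The system matrix is at least $cA-dI$, so the transition matrix over any unit interval is at least $e^{-d}e^{cA}$. The latter has a positive column. Hence $\osc v$ contracts by a fixed factor in each unit of time.
\end{IEEEproof}

\begin{definition}[\cite{BB}]
An equilibrium is semistable if every solution starting near it converges to a Lyapunov stable equilibrium.
\end{definition}

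\section{Kuramoto model}\label{model}
We consider
\begin{equation}\label{sys}
\dot\theta_i=\omega_i+\sum_{j=1}^Na_{ij}\sin(\theta_j-\theta_i),\qquad i=1,\ldots,N,
\end{equation}
with constant natural frequencies of spread $D=\osc\omega$. In the notation of \cite{KMH}, $a_{ij}=K_{ij}/N$. Phases are lifted to $\R$. Phases that lie in an arc of length $\gamma<\pi$ are lifted so that $\osc\theta\le\gamma$.

A solution \emph{synchronizes} if $\dot\theta_i-\dot\theta_j\to0$ for all $i,j$. A vector $\theta^*$ is a \emph{locked state} of frequency $\Omega$ if $\theta^*+\Omega t\one$ solves \eqref{sys}. Its stability always refers to the frame rotating at frequency $\Omega$. For symmetric networks, summing \eqref{sys} over $i$ shows that $\Omega=\bar\omega$.

Two standard facts will be used repeatedly.

\begin{lemma}\label{drift}
Suppose that $\theta(0)\in[m,M]^N$, $\omega\in[\omega_-,\omega_+]^N$ and $M-m+(\omega_+-\omega_-)T<\pi$. Then $m+\omega_-t\le\theta_i(t)\le M+\omega_+t$ for all $i$ and all $t\in[0,T]$.
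\end{lemma}
\begin{IEEEproof}
While $\osc\theta<\pi$, the coupling sum is nonpositive at a largest phase and nonnegative at a smallest phase. This gives the two bounds, and they keep $\osc\theta$ below $\pi$ up to time $T$.
\end{IEEEproof}

\begin{lemma}\label{lasalle}
On a symmetric network, suppose that $\osc\theta(t)\le\ell$ for all large $t$. Then the solution synchronizes, and there is a locked state with $\osc\theta^*\le\ell$.
\end{lemma}
\begin{IEEEproof}
In the frame rotating at $\bar\omega$, the mean phase is constant, so the solution is bounded. In this frame \eqref{sys} is the negative gradient flow of $-\sum_i(\omega_i-\bar\omega)\theta_i-\sum_{i<j}a_{ij}\cos(\theta_i-\theta_j)$. By LaSalle's principle, all limit points of the solution are equilibria.
\end{IEEEproof}

\section{The two-oscillator network}\label{two}
Let $a_{12}=a_{21}=K/2$ and $\omega_1-\omega_2=D$. The difference $x=\theta_1-\theta_2$ obeys $\dot x=D-K\sin x$. For $D<K$, every initial difference with $|x|<\pi-\arcsin(D/K)$ tends to $\arcsin(D/K)$. For $D>K$ no solution synchronizes. Here $\eta(t)=1-e^{-Kt}$ and $\tau=1/K$, so the dividing line is $\tau D=1$.

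Now put
\[
F(x)=\tan(x/2).
\]
The variable $u=F(x)$ satisfies $\dot u=-Ku+\frac D2(1+u^2)$, in which the coupling has become linear. This half-angle substitution is classical for all-to-all coupling \cite{WS}. On a general graph it no longer linearizes the coupling, but the error has a sign.

\begin{lemma}\label{tangent}
For all $x,y\in[0,\pi)$,
\[
F'(x)\sin(y-x)\le F(y)-F(x).
\]
Consequently, if $x\in[0,\pi)^N$ and $u_i=F(x_i)$, then $F'(x_i)\sum_ja_{ij}\sin(x_j-x_i)\le-(Lu)_i$.
\end{lemma}
\begin{IEEEproof}
Let $p=x/2$ and $q=y/2$. The right side minus the left side equals
\[
\frac{\sin(q-p)}{\cos p\cos q}-\frac{\sin(q-p)\cos(q-p)}{\cos^2p}=\frac{\tan q\,\sin^2(q-p)}{\cos^2p}\ge0,
\]
where we used $\cos p=\cos q\cos(q-p)+\sin q\sin(q-p)$.
\end{IEEEproof}

\section{$N$-oscillator network}\label{Nosc}
We first use Lemma \ref{tangent} to estimate the length of the arc after a finite time $T$.

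\begin{lemma}\label{step}
Let $T>0$, $\eta=\eta(T)$ and $\delta=DT$. Let $g>0$ satisfy $\ell:=g+\delta<\pi$. If $\osc\theta(0)\le g$, then
\[
\osc\theta(T)\le\Phi(g):=4\arctan\Big(F(\ell)-\frac\eta2\big(F(\ell)-F(\delta)\big)\Big)-\ell .
\]
Moreover, with $s=\delta/4$, we have $\Phi(g)<g$ if and only if
\begin{equation}\label{shrink}
\sin(g+s)>\Big(1+\frac{4\cos2s}{\eta}\Big)\sin s .
\end{equation}
\end{lemma}
\begin{IEEEproof}
After a change of rotating frame, $\omega\in[0,D]^N$ and $\theta(0)\in[0,g]^N$. By Lemma \ref{drift}, $0\le\theta_i(t)\le g+Dt$ on $[0,T]$. Hence
\[
x_i(t)=\theta_i(t)+D(T-t),\qquad y_i(t)=\ell-\theta_i(t)
\]
stay in $[0,\ell]$. Both $x$ and $y$ solve \eqref{sys} with nonpositive natural frequencies, namely $\omega_i-D$ and $-\omega_i$. By Lemma \ref{tangent}, the vectors with entries $u_i=F(x_i)$ and $v_i=F(y_i)$ satisfy $\dot u\le-Lu$ and $\dot v\le-Lv$. Differentiating $P_{T-t}u(t)$ and $P_{T-t}v(t)$ gives
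\[
u(T)\le P_Tu(0),\qquad v(T)\le P_Tv(0).
\]

Each of $u_k(0)$ and $v_k(0)$ is at most $F(\ell)$. Since $F$ is convex on $[0,\pi)$ and $\theta_k(0)\in[0,g]$, we also have
\[
u_k(0)+v_k(0)=F(\delta+\theta_k(0))+F(\ell-\theta_k(0))\le F(\delta)+F(\ell).
\]
Rows $i$ and $j$ of $P_T$ have a common part of mass at least $\eta$. We use the bound on the sum for this part and the individual bounds for the rest, and obtain
\[
u_i(T)+v_j(T)\le2F(\ell)-\eta\big(F(\ell)-F(\delta)\big).
\]
By convexity, the left side is at least $2F\big((\ell+\theta_i(T)-\theta_j(T))/2\big)$. This proves the first claim.

Next, $\Phi(g)<g$ is equivalent to $2\big(F(\ell)-F(g+2s)\big)<\eta\big(F(\ell)-F(4s)\big)$. By the formula for a difference of tangents, this reads
\[
2\sin s\cos2s<\eta\sin(g/2)\cos(g/2+s)=\frac\eta2\big(\sin(g+s)-\sin s\big),
\]
which is \eqref{shrink}.
\end{IEEEproof}

\subsection{Synchronization and semistability}
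Iterating Lemma \ref{step} gives the main result.

\begin{thm}\label{main}
Let the network be rooted, not necessarily symmetric, and suppose that $\tau D<1$. Put $\gamma_0=\arcsin(\tau D)$.
\begin{enumerate}
\item[(i)] Up to rotation, there is exactly one locked state with $\osc\theta^*<\pi/2$. It is semistable and satisfies $\osc\theta^*\le\gamma_0$. Let $\Omega$ be its frequency, which is $\bar\omega$ if the network is symmetric.
\item[(ii)] Every solution with $\osc\theta(0)<\pi-\gamma_0$ satisfies $\osc\theta(t)<\pi$ for all $t\ge0$. Exponentially fast, $\dot\theta(t)$ converges to $\Omega\one$ and $\theta(t)-\Omega t\one$ converges to a rotation of $\theta^*$.
\end{enumerate}
In particular, if $\gamma\in(0,\pi)$ and
\begin{equation}\label{cond}
\tau D<\sin\gamma,
\end{equation}
then (ii) applies to all initial phases in an arc of length $\gamma$.
\end{thm}
\begin{IEEEproof}
Fix a solution as in (ii). Choose $T>0$ such that $\sigma=DT(1/\eta(T)+1/2)$ satisfies $\sigma<1$ and $\osc\theta(0)<\pi-\arcsin\sigma$. We may take $\sigma$ arbitrarily close to $\tau D$. With $\eta=\eta(T)$ and $s=DT/4$, we have $\sigma=(4/\eta+2)s\ge6s$, so $s<1/6$. Define
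\[
g_-=\arcsin(\sigma-s)-s,\qquad g_+=\pi-\arcsin(\sigma-s)-s .
\]
Since $5s\le\arcsin(\sigma-s)\le\arcsin\sigma-s$,
\[
0\le g_-\le\arcsin\sigma,\qquad \pi-\arcsin\sigma\le g_+\le\pi-6s .
\]
Also $\arccos(\sigma-s)>\arccos(1-s)\ge\sqrt{2s}\ge3s$, which gives
\begin{equation}\label{quarter}
g_-+4s<\pi/2 .
\end{equation}
For $g\in(g_-,g_+)$ we have $g+4s<\pi$ and $\sin(g+s)>\sigma-s=(1+4/\eta)s$. Thus \eqref{shrink} holds and $\Phi(g)<g$.

Choose $g'\le g''$ in $(g_-,g_+)$ with $g'+4s<\pi/2$ and $\osc\theta(0)\le g''$. This is possible by \eqref{quarter}. By continuity, there is $c>0$ with $\Phi(g)\le g-c$ on $[g',g'']$. Let $g_k=\max\{g',\osc\theta(kT)\}$. By Lemma \ref{step} and induction, $g_k\le g''$ and $g_{k+1}\le\max\{g',g_k-c\}$. Hence $g_k=g'$ for all large $k$. By Lemma \ref{drift}, $\osc\theta(t)\le g_k+4s$ on $[kT,(k+1)T]$. So $\osc\theta(t)<\pi$ always, and $\osc\theta(t)\le\chi:=g'+4s<\pi/2$ for all large $t$.

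The velocities $V=\dot\theta$ satisfy
\[
\dot V_i=\sum_ja_{ij}\cos(\theta_j-\theta_i)(V_j-V_i),
\]
and eventually all the cosines are at least $\cos\chi>0$. By Lemma \ref{consensus}, $V$ converges exponentially to some $\Omega\one$. On integrating, $\theta(t)-\Omega t\one$ converges exponentially to a vector $\theta^*$, which is a locked state with $\osc\theta^*\le g'$.

Suppose that two solutions both have oscillation at most some $\chi'<\pi/2$. By the mean value theorem, their difference solves a system of the type in Lemma \ref{consensus}, with $c=\cos\chi'$. Applied to two locked states of oscillation less than $\pi/2$, this shows that they have the same frequency and differ by a rotation. Therefore $\osc\theta^*$ does not depend on the choices above. Letting $g'\downarrow g_-$ and $\sigma\to\tau D$ gives $\osc\theta^*\le\gamma_0$.

Finally, apply the same observation to $\theta^*+\Omega t\one$ and a solution with $\max_i|\theta_i(0)-\theta_i^*|\le\varepsilon$, where $\osc\theta^*+2\varepsilon<\pi/2$. The maximum norm of their difference cannot increase while the second solution has oscillation below $\pi/2$, and so it never increases. Thus $\theta^*$ and all its rotations are Lyapunov stable. By (ii), $\theta^*$ is semistable.
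\end{IEEEproof}

Lemma \ref{taubounds} turns \eqref{cond} into explicit tests.

\begin{cor}\label{tests}
The conclusions of Theorem \ref{main} hold for all initial phases in an arc of length $\gamma\in(0,\pi)$ if $\mu\sin\gamma>D$, or if the network is symmetric and
\begin{equation}\label{logtest}
\lambda_2\sin\gamma>\tfrac54D\log(2N).
\end{equation}
\end{cor}

\begin{remark}\label{rem:source}
The first test already contains the attraction and synchronization statements of \cite[Proposition IV.2 and Lemma IV.4]{KMH}. Let $\Delta=a_{\max}-a_{\min}$, with the extremes taken over all pairs, as in the vector of gains used there. That paper requires every nonzero gain to be at least $(N-2)\Delta/2$, which excludes missing edges when $N\ge5$. Its initial phases lie in an arc of length $\gamma<\pi$, and its coupling condition implies
\[
\sin\gamma\sum_{i<j}\big(2a_{ij}-(N-2)\Delta\big)>\sum_{i<j}|\omega_i-\omega_j|\ge(N-1)D .
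\]
The sum on the left is at most $(N-1)\mu$. Indeed, for $N\ge4$ each term is at most $2a_{\min}$, and $\mu\ge Na_{\min}$. For $N=3$, with gains $a\le a'\le a''$, the sum is $5a+2a'-a''\le2(2a+a')=2\mu$. For $N=2$ it equals $\mu$. Hence $\mu\sin\gamma>D$.
\end{remark}

\begin{remark}
Let $Q(x)^2=\sum_{i<j}(x_i-x_j)^2$, so that $Q(x)\ge\sqrt{N/2}\,\osc x$. The hypotheses of \cite[Theorem 4.6]{DBcdc} include $\lambda_2>Q(\omega)$ and $Q(\theta(0))<\pi$. For $N\ge100$ they imply \eqref{logtest} with $\gamma=\pi/2$, as well as $\osc\theta(0)\le\pi/2$.
\end{remark}

\subsection{Necessity of the mixing time}
In this subsection the network is symmetric. For a set $S$ of vertices with $|S|\ge N/2$, let $h^S_i$ be the expected time for the Markov chain to reach $S$ from $i$. Thus $h^S=0$ on $S$ and $Lh^S=1$ off $S$. Let $H$ be the maximum of $h_i^S$ over all such $S$ and all $i$. We shall use the minimum principle: if $f\ge0$ on $S$ and $Lf\ge0$ off $S$, then $f\ge0$ everywhere.

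That mixing times of reversible chains are comparable to hitting times of large sets is known \cite{Aldous,Oliveira,PS}. To obtain an explicit constant, we follow the maximal-function idea of \cite{BHP}.

\begin{lemma}\label{hitting}
$\tau\le15H$.
\end{lemma}
\begin{IEEEproof}
Let $L\phi=\lambda_2\phi$, with the sign and scale chosen so that $S=\{i:\phi_i\le0\}$ has at least $N/2$ elements and $\max_i\phi_i=1$. The minimum principle applies to $\lambda_2h^S-\phi$ and gives $\lambda_2H\ge1$.

Let $f\in[0,1]^N$, so that $\|f-\bar f\one\|\le1/2$. Put
\[
G_i=\sup_{t\ge2H}|(P_tf)_i-\bar f|\le\int_{2H}^\infty|(LP_tf)_i|\,dt .
\]
For $t\ge2H$, the function $\lambda e^{-\lambda t}$ decreases on $[\lambda_2,\infty)$. Hence $\|LP_tf\|\le\frac12\lambda_2e^{-\lambda_2t}$ and $\|G\|\le\frac12e^{-2}$. By Chebyshev's inequality, the set $S'=\{i:G_i\le e^{-2}/\sqrt2\}$ has at least $N/2$ elements. From any vertex, the chain reaches $S'$ by time $4H$ with probability at least $3/4$. The strong Markov property now gives
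\[
-\frac{\bar f}4-\frac{e^{-2}}{\sqrt2}\le(P_{6H}f)_i-\bar f\le\frac{1-\bar f}4+\frac{e^{-2}}{\sqrt2}.
\]
Thus $1-\eta(6H)\le\frac14+\sqrt2e^{-2}<\frac12$, and $\tau\le\frac52\cdot6H$.
\end{IEEEproof}

\begin{thm}\label{converse}
Let the network be symmetric and connected, let $\ell\in(0,\pi)$, and let $\tau D>60\tan(\ell/2)$. Then there is a frequency vector of spread $D$ for which no solution satisfies $\osc\theta(t)\le\ell$ for all large $t$.

Consequently, let $D_c$ be the supremum of the numbers $D$ such that every $\omega$ with $\osc\omega\le D$ has a locked state with $\osc\theta^*\le\pi/2$. Then
\[
1\le\tau D_c\le60 .
\]
\end{thm}
\begin{IEEEproof}
Let $S$ attain $H$. Put $\omega_i=0$ on $S$ and $\omega_i=D$ off $S$, so that $\omega_i-\bar\omega\ge D/2$ off $S$. Suppose that some solution has $\osc\theta(t)\le\ell$ for all large $t$. By Lemma \ref{lasalle}, there is a locked state with $\osc\theta^*\le\ell$.

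Set $y_i=\max_j\theta_j^*-\theta_i^*\in[0,\ell]$ and $v_i=F(y_i)$. The locking equations read $\sum_ja_{ij}\sin(y_j-y_i)=\omega_i-\bar\omega$. Since $F'\ge1/2$, Lemma \ref{tangent} gives $-Lv\ge D/4$ off $S$. The minimum principle therefore applies to $F(\ell)\one-v-\frac D4h^S$, and it yields $DH\le4F(\ell)$. By Lemma \ref{hitting}, $\tau D\le60\tan(\ell/2)$, a contradiction.

The bounds on $D_c$ follow by taking $\ell=\pi/2$ and using Theorem \ref{main}.
\end{IEEEproof}

\section{The threshold for the algebraic connectivity}\label{lambda}
Theorem \ref{converse} concerns confinement to an arc. We now turn to frequency synchronization itself, and show that the logarithm in \eqref{logtest} cannot be removed.

Fix $\gamma\in(0,\pi)$. Let $C_N(\gamma)$ be the infimum of the numbers $C$ with the following property: on every connected symmetric network with $N$ vertices, and for every $\omega$ with $\lambda_2>CD$, all solutions with $\osc\theta(0)\le\gamma$ synchronize. We bound $C_N(\gamma)$ from above and from below.

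\subsection{Sufficiency}
We need an analogue, for sinusoidal coupling, of the Stroock--Varopoulos inequality for Markov chains (see \cite{DSC}). For $\alpha>0$, let
\[
\varphi(x)=\max\{e^{\alpha x/2}-1,0\},\qquad \psi(x)=\max\{e^{\alpha x}-1,0\}=\varphi(x)^2+2\varphi(x).
\]

\begin{lemma}\label{SV}
Let $0<\varepsilon<1$ and $\alpha\ge4/\sin\varepsilon$. If $|x-y|\le\pi-\varepsilon$, then
\[
\big(\psi(x)-\psi(y)\big)\sin(x-y)\ge\frac4\alpha\big(\varphi(x)-\varphi(y)\big)^2 .
\]
\end{lemma}
\begin{IEEEproof}
Let $d=x-y\ge0$ and $k=\alpha/4\ge1$, and let $x_+,y_+$ denote positive parts. Then
\[
\big(\varphi(x)-\varphi(y)\big)^2=\big(\psi(x)-\psi(y)\big)\tanh\big(k(x_+-y_+)\big)\le\big(\psi(x)-\psi(y)\big)\tanh(kd).
\]
It remains to check that $k^{-1}\tanh(kd)\le\sin d$. On $[0,1]$ this follows by integrating $\cosh^{-2}(kd)\le(1+d^2)^{-1}\le1-d^2/2\le\cos d$. On $[1,\pi-\varepsilon]$ we have $k^{-1}\le\sin\varepsilon\le\sin d$.
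\end{IEEEproof}

\begin{pro}\label{upper}
$\displaystyle\limsup_{N\to\infty}\frac{C_N(\gamma)}{\log N}\le\frac1{4(\pi-\gamma)}$.
\end{pro}
\begin{IEEEproof}
The case $D=0$ is covered by Theorem \ref{main}. Otherwise we rescale time and change frame so that $D=1$, $\bar\omega=0$ and $\bar\theta(t)=0$. Let $w_+=\max_i\omega_i$ and $w_-=-\min_i\omega_i$, which are positive and sum to $1$. Let $M=\max_i\theta_i(0)\ge0$. Fix $0<\varepsilon<(\pi-\gamma)/5$ and suppose that
\begin{equation}\label{lam}
\lambda_2\ge\frac{(1+\varepsilon)\log N}{4(\pi-\gamma-4\varepsilon)} .
\end{equation}
We show that for $N$ large, depending only on $\gamma$ and $\varepsilon$, the oscillation never reaches $\ell=\pi-\varepsilon$. Lemma \ref{lasalle} then gives synchronization, and letting $\varepsilon\to0$ proves the proposition. Suppose instead that it first reaches $\ell$ at time $t^*$. All estimates below are on $[0,t^*]$.

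First we show that few phases exceed $M+\varepsilon$. With $c=(\sin\ell)/\ell$, inequality \eqref{poincare} gives $\frac12\frac d{dt}\|\theta\|^2\le\|\theta\|-c\lambda_2\|\theta\|^2$. Hence $\|\theta(t)\|\le\pi e^{-c\lambda_2t}+1/(c\lambda_2)$. For $t\le\varepsilon$, no phase exceeds $M+\varepsilon$, by Lemma \ref{drift}. For $t\ge\varepsilon$, Chebyshev's inequality shows that the fraction of phases exceeding it is at most
\[
p=\varepsilon^{-2}\Big(\pi e^{-c\lambda_2\varepsilon}+\frac1{c\lambda_2}\Big)^2 .
\]
By \eqref{lam}, $p\to0$ uniformly as $N\to\infty$.

Next we control the largest phase. Take
\[
\alpha=\frac{4\lambda_2(1-p)}{(1+\varepsilon)w_+},
\]
which exceeds $4/\sin\varepsilon$ for large $N$. Put
\[
\xi_i=\theta_i-M-\varepsilon,\qquad f_i=\varphi(\xi_i),\qquad W=\frac1N\sum_i\int_0^{\xi_i}\psi(x)\,dx .
\]
The vector $f$ is supported on at most $pN$ vertices, so $\bar f^2\le p\|f\|^2$. By Lemma \ref{SV} and \eqref{poincare},
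\begin{align*}
\dot W&=\frac1N\sum_i\omega_i\psi(\xi_i)-\frac1N\sum_{i<j}a_{ij}\big(\psi(\xi_i)-\psi(\xi_j)\big)\sin(\xi_i-\xi_j)\\
&\le w_+\big(\|f\|^2+2\|f\|\big)-\frac{4\lambda_2(1-p)}\alpha\|f\|^2=w_+\|f\|\big(2-\varepsilon\|f\|\big).
\end{align*}
For $\xi\ge0$ we have $\alpha\int_0^\xi\psi=e^{\alpha\xi}-1-\alpha\xi\le\psi(\xi)$, so $\alpha W\le\|f\|^2+2\|f\|$. It follows that $\dot W<0$ whenever $\alpha W>B:=4/\varepsilon^2+4/\varepsilon$. Since $W(0)=0$, we get $\alpha W\le B$ throughout. Using $e^z-1-z\ge e^z/2-1$, we conclude that $e^{\alpha\xi_i}\le4BN$ for every $i$. That is,
\[
\max_i\theta_i(t)\le M+\varepsilon+w_+\frac{(1+\varepsilon)\log(4BN)}{4\lambda_2(1-p)} .
\]

The same argument applies to $-\theta$, with $w_-$ in place of $w_+$. Adding the two bounds and using \eqref{lam},
\[
\osc\theta(t^*)\le\gamma+2\varepsilon+(\pi-\gamma-4\varepsilon)\frac{\log(4BN)}{(1-p)\log N}.
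\]
The right side tends to $\pi-2\varepsilon<\ell$, which is a contradiction for large $N$.
\end{IEEEproof}

\subsection{A network that fails to synchronize}
The network has two long arms with opposite natural frequencies. Each arm carries a biased random walk, a familiar example of a chain that mixes slowly compared with its spectral gap \cite{LP}. The tips of the arms drift apart by more than $\pi$ before they feel the centre. This can leave a group of oscillators antipodal to the centre, and a last oscillator coupled to both then has no restoring force.

Fix $q\in(1,2]$ and $b$ with
\[
\frac{\pi-\gamma}2<b<\min\Big\{\frac\pi2,\frac{3\pi}4-\frac\gamma2\Big\}.
\]
Let $n$ be large, depending on $\gamma,q,b$, and put
\[
R=\frac2{\cos b},\qquad\beta=\frac bn\le\frac\pi4,\qquad w=(q-1)\sin\beta .
\]
Note that $w$ is of order $1/n$. Take a central vertex $o$ and disjoint groups of vertices $X_1,\ldots,X_n,Y,Z$, with
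\[
|Z|=1,\qquad|Y|=n^2,\qquad|X_n|=n^4,\qquad|X_k|=\lceil q|X_{k+1}|\rceil\quad(1\le k<n).
\]
Take also mirror copies $X_1',\ldots,X_n',Y',Z'$ of these groups, and set $X_0=X_0'=\{o\}$.

To \emph{attach $U$ to $U^*$ at rate $r$} means to give every pair in $U\times U^*$ the symmetric gain $r/|U^*|$. A vertex of $U$ then feels $U^*$ with total gain $r$, and a vertex of $U^*$ feels $U$ with total gain $r|U|/|U^*|$. We make the following attachments, together with their mirror images:
\begin{itemize}
\item $X_k$ to $X_{k-1}$ at rate $q$, for $1\le k\le n$;
\item $Y$ to each of $X_n$ and $X_n'$ at rate $R$;
\item $Z$ to each of $Y$ and $\{o\}$ at rate $1$.
\end{itemize}
This uses $N_n$ vertices, where $\log N_n=n\log q+O(\log n)$. Given a large $N$, we take the largest $n$ with $N_n\le N$ and join $N-N_n$ extra vertices to $o$ with gain $1$. Then $\log N\sim n\log q$.

The natural frequency is $w$ on the unprimed groups, $-w$ on the primed groups, and $0$ at $o$ and at the extra vertices. Thus $D=2w$. We write $r_k=q|X_{k+1}|/|X_k|\in[1-n^{-4},1]$ for $1\le k<n$.

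\begin{lemma}\label{gap}
For large $n$, this network has $\lambda_2\ge(\sqrt q-1)^2$.
\end{lemma}
\begin{IEEEproof}
Define $h=0$ at $o$, $h=q^{k/2}$ on $X_k\cup X_k'$ for $k\ge1$, $h=2q^{n/2}$ on $Y\cup Z\cup Y'\cup Z'$, and $h=1$ at the extra vertices. The ratio $(Lh)_i/h_i$ is at least $q-\sqrt q-(\sqrt q-1)$ on $X_k$ for $1\le k<n$. It equals $q-\sqrt q-2R/n^2$ on $X_n$, $R$ on $Y$, and $1$ on $Z$ and at the extra vertices. For large $n$, all these values are at least $(\sqrt q-1)^2$.

Delete from $L$ the row and column of $o$. The resulting symmetric matrix has nonpositive off-diagonal entries, so its smallest eigenvalue has a nonnegative eigenvector. Pairing this vector with $h$ shows that the eigenvalue is at least $(\sqrt q-1)^2$. Cauchy interlacing gives the claim.
\end{IEEEproof}

Consider states that equal $x_k,y,z$ on $X_k,Y,Z$, take the opposite values on the mirror groups, and vanish elsewhere. They form an invariant subspace. With $x_0=0$, the dynamics on it is
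\begin{equation}\label{red}
\begin{aligned}
\dot x_k&=w+q\sin(x_{k-1}-x_k)+r_k\sin(x_{k+1}-x_k),\qquad1\le k<n,\\
\dot x_n&=w+q\sin(x_{n-1}-x_n)+\zeta_1,\\
\dot y&=w-2R\cos x_n\sin y+\zeta_2,\\
\dot z&=w+\sin(y-z)-\sin z .
\end{aligned}
\end{equation}
Here $\zeta_1=-2Rn^{-2}\sin x_n\cos y$ and $\zeta_2=n^{-2}\sin(z-y)$. Both are $O(n^{-2})$, and hence $o(w)$. We use the initial conditions
\begin{equation}\label{init}
x_1(0)=\cdots=x_n(0)=s\in[0,\gamma/2],\qquad y(0)=z(0)=0,
\end{equation}
all of which satisfy $\osc\theta(0)\le\gamma$.

\begin{lemma}\label{boxes}
For large $n$, the following hold.
\begin{enumerate}
\item[(i)] For each $\rho\in[0,\gamma/2]$, the set $\mathcal B_\rho=\{(x,y,z):0\le x_k\le\rho+k\beta,\ 1\le k\le n\}$ is positively invariant.
\item[(ii)] Every equilibrium in $\mathcal B_{\gamma/2}$ has $x_k<k\beta$ for all $k\ge1$.
\item[(iii)] The variable $y$ crosses $0$ and $\pi$ only upwards. Within $\mathcal B_0$, it crosses $\pi/2$ only downwards.
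\end{enumerate}
\end{lemma}
\begin{IEEEproof}
In $\mathcal B_{\gamma/2}$, all the $x_k$ lie in $[0,3\pi/4]$.

(i) On the face $x_k=0$ we have $\dot x_k\ge w-|\zeta_1|>0$. On the face $x_k=\rho+k\beta$ we have $x_{k-1}-x_k\in[-3\pi/4,-\beta]$ and, if $k<n$, $x_{k+1}-x_k\in[-3\pi/4,\beta]$. Hence $\dot x_k\le w-q\sin\beta+\sin\beta=0$ for $k<n$, and $\dot x_n\le-\sin\beta+|\zeta_1|<0$. The smooth vector field does not point outward on any face, so the set is positively invariant.

(ii) Let $p_k=\sin(x_k-x_{k-1})$. At an equilibrium, $qp_n=w+\zeta_1$ and $qp_k=w+r_kp_{k+1}$ for $k<n$. Backward induction gives $p_k<\sin\beta$ for all $k$. Since $x_k-x_{k-1}\le3\pi/4$, this forces $x_k-x_{k-1}<\beta$.

(iii) At $y=0$ and $y=\pi$ we have $\dot y=w+\zeta_2>0$. In $\mathcal B_0$ we have $2R\cos x_n\ge4$, so $\dot y\le2w-4<0$ at $y=\pi/2$.
\end{IEEEproof}

In particular, all solutions starting from \eqref{init} stay in $\mathcal B_{\gamma/2}$ and have $y\ge0$.

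\begin{lemma}\label{slip}
For large $n$, the solution with $s=\gamma/2$ has $y(t)>\pi$ for some $t$.
\end{lemma}
\begin{IEEEproof}
Choose $\kappa\in(0,1)$ with $\gamma/2+\kappa^3b>\pi/2$. Put $c=(q-1)/\kappa$ and $T=\kappa n/c$. Then $\kappa wT\le b$, and $\kappa wT\to\kappa^3b$ as $n\to\infty$. Since $c>q-1$, we can fix $\nu\in(0,1/4]$, independent of $n$, such that for large $n$ and all $k<n$,
\begin{equation}\label{nu}
\nu c-q(e^\nu-1)+r_k(1-2\nu^2)(1-e^{-\nu})>0 .
\end{equation}
Indeed, for $r_k=1$ the left side is $\nu(c-q+1)+O(\nu^2)$. For $0\le k\le n$, define
\[
E_k(t)=\pi e^{\nu(ct-k)},\qquad m_k(t)=\gamma/2+\kappa wt-E_k(t).
\]
We claim that $x_k>m_k$ on $[0,T]$. This holds at $t=0$, and it holds for $k=0$ throughout because $m_0<0$.

Suppose that the claim first fails at time $t\le T$ and index $k\ge1$. Then $x_k=m_k$ and $\dot x_k\le\dot m_k$. Since $x_k\ge0$, we have $E_k\le\pi$. Also $x_{k-1}-x_k\ge-(e^\nu-1)E_k$. As $\sin u\ge\min\{u,0\}$ for $u\le\pi$, this gives
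\[
\sin(x_{k-1}-x_k)\ge-(e^\nu-1)E_k .
\]
If $k<n$, then $d:=(1-e^{-\nu})E_k\le\nu\pi\le\pi/4$ and $d\le x_{k+1}-x_k\le3\pi/4$. Hence $\sin(x_{k+1}-x_k)\ge\sin d\ge(1-2\nu^2)d$. Since $\dot m_k=\kappa w-\nu cE_k$, inequality \eqref{nu} gives $\dot x_k-\dot m_k>(1-\kappa)w>0$. If $k=n$, then $E_n\le\pi e^{-\nu(1-\kappa)n}$, and for large $n$,
\[
\dot x_n-\dot m_n\ge(1-\kappa)w-|\zeta_1|-q(e^\nu-1)E_n>0 .
\]
Both cases are contradictions, and the claim follows.

By the claim, the choice of $\kappa$ and the bound $x_n\le3\pi/4$, there is $\varepsilon>0$, independent of $n$, such that $\cos x_n\le-\varepsilon$ on $[(1-\varepsilon)T,T]$. In this interval, $\dot y\ge w/2+\varepsilon\sin y$ as long as $y\in[0,\pi]$. So $y$ can remain in $[0,\pi]$ there for a time of at most
\[
\int_0^\pi\frac{dy}{w/2+\varepsilon\sin y}=O(\log n).
\]
This is less than $\varepsilon T$, because $T$ is of order $n$.
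\end{IEEEproof}

\begin{pro}\label{lower}
For large $n$, some solution starting from \eqref{init} does not synchronize.
\end{pro}
\begin{IEEEproof}
Let $U_1$ be the set of $s\in[0,\gamma/2]$ for which $y(t)>\pi$ at some time. Let $U_0$ be the set of $s$ for which, at some time, $y<\pi/2$ and $x_k<k\beta$ for all $k\ge1$. Both sets are relatively open. We have $0\in U_0$, and $\gamma/2\in U_1$ by Lemma \ref{slip}. The sets are disjoint: by Lemma \ref{boxes}(i) and (iii), $y$ eventually stays below $\pi/2$ if $s\in U_0$, and eventually stays above $\pi$ if $s\in U_1$. Since $[0,\gamma/2]$ is connected, some $s$ belongs to neither set.

Suppose that the solution for this $s$ synchronizes. The phase at $o$ is constant, so all velocities tend to zero. We have $y(t)\in[0,\pi]$ for all $t$. Taking $z$ modulo $2\pi$, the solution therefore has a limit point $(x,y,z)$, and this is an equilibrium of \eqref{red} in $\mathcal B_{\gamma/2}$.

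By Lemma \ref{boxes}(ii), $x_k<k\beta$ for all $k\ge1$ at this point. Since $s\notin U_0$, we must have $y\in[\pi/2,\pi]$. The equation for $y$ gives $4\sin y\le w+\zeta_2\le2w$, whence
\[
\pi-y\le\frac\pi2\sin y\le\frac\pi4w<w .
\]
But the equation for $z$ gives $w=\sin(\pi-z)-\sin(y-z)\le\pi-y$, a contradiction.
\end{IEEEproof}

The two bounds now match.

\begin{thm}\label{spectral}
For every $\gamma\in(0,\pi)$,
\[
\lim_{N\to\infty}\frac{C_N(\gamma)}{\log N}=\frac1{4(\pi-\gamma)} .
\]
\end{thm}
\begin{IEEEproof}
By Proposition \ref{lower} and Lemma \ref{gap}, for all large $N$,
\[
C_N(\gamma)\ge\frac{(\sqrt q-1)^2}{2w}\ge\frac n{2b}\cdot\frac{\sqrt q-1}{\sqrt q+1}=(1+o(1))\frac{\tanh(\frac14\log q)}{2b\log q}\,\log N .
\]
As $q\downarrow1$ and $b\downarrow(\pi-\gamma)/2$, the coefficient of $\log N$ tends to $1/(4(\pi-\gamma))$. Proposition \ref{upper} gives the opposite inequality.
\end{IEEEproof}

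\begin{remark}
By Lemma \ref{taubounds}(iii), for any $\varepsilon>0$ the networks above can be chosen with $\tau D\le3(\pi-\gamma)+\varepsilon$. Hence the right side of \eqref{cond} cannot be replaced by any number larger than $3(\pi-\gamma)$, even if only frequency synchronization is required. In particular, its linear decay as $\gamma\to\pi$ is necessary.
\end{remark}

\begin{remark}
The lower bound uses non-uniform gains, and it produces at least one initial condition that fails to synchronize. We make no claim about the threshold for unweighted graphs, or about the threshold for almost all initial conditions.
\end{remark}

\section{Examples}\label{examples}
We first consider the complete graph with $a_{ij}=K/N$. Here $\eta(t)=1-e^{-Kt}$ and $\tau=1/K$. Theorem \ref{main} gives the condition $K>D$, the admissible arcs shorter than $\pi-\arcsin(D/K)$, and a final arc of length at most $\arcsin(D/K)$, as in \cite{DB11}.

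We next consider the hypercube with $N=2^d$ vertices and gain $a$ on each edge. Its coordinates evolve independently under the Markov chain, so $1-\eta(t)\le de^{-2at}$ and $\tau\le5\log(2d)/(4a)$. Hence all initial phases in an arc of length $\gamma$ synchronize if
\[
a\sin\gamma>\tfrac54D\log(2\log_2N).
\]
For $d=20$ and $\gamma=\pi/2$, it suffices that $a>4.62D$. Since $\lambda_2=2a$, the condition of \cite[Theorem 4.6]{DBcdc} needs $a>362D$ at the least, and it covers only arcs shorter than $0.005$. Similarly, on a family of expanders with uniform gain, \eqref{logtest} shows that a gain of order $D\log N$ suffices for each fixed $\gamma$.

Finally, consider the path with gain $a$, for which $\tau$ is of order $N^2/a$ \cite{LP}. By Theorems \ref{main} and \ref{converse}, a gain of order $N^2D$ is necessary and sufficient for all frequency vectors of spread $D$ to lock inside a quarter circle. The locking equations $a\sin(\theta_k-\theta_{k+1})=\sum_{i\le k}(\omega_i-\bar\omega)$ are already solvable for $a\ge ND/4$, but the locked state may then wind around the circle. The restriction to an arc in Theorem \ref{converse} is therefore essential.

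\section{Conclusions}\label{con}
We have studied the synchronization of non-identical Kuramoto oscillators whose initial phases lie in an arc of length $\gamma<\pi$. A comparison with linear consensus shows that $\tau D<\sin\gamma$ gives exponential convergence to a semistable locked state on every rooted network with nonnegative gains. On each connected symmetric network, $1/\tau$ determines within a factor of $60$ the largest frequency spread that can always be locked inside a quarter circle. Over all symmetric weighted networks with $N$ vertices, the ratio $\lambda_2/D$ needed to guarantee frequency synchronization from every such initial state is asymptotic to $\log N/(4(\pi-\gamma))$ for fixed $\gamma\in(0,\pi)$.

\end{document}
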